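# Phase Retrieval via Wirtinger Flow: A Proof from One Concentration Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Candès, Li and Soltanolkotabi proved that a signal $x\in\mathbb C^n$ can be recovered from on the order of $n\log n$ Gaussian intensity measurements by a spectral estimate followed by gradient descent. This paper gives a short proof of their theorem. The sample size and the step size have the same order as before, the basin radius and the contraction factor are unchanged, and the failure probability is smaller. Randomness enters through one elementary lemma about weighted averages, which yields the accuracy of the initialization, the curvature of the objective and the bound on its gradient. The proof uses no Hessian and a single net, of constant mesh.

## 1 Introduction

The phase retrieval problem asks for a vector $x\in\mathbb C^n$, up to a global phase, given the intensities

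$$y_r=|a_r^*x|^2,\qquad r=1,\dots,m,$$

and the sampling vectors $a_r\in\mathbb C^n$. For Gaussian sampling vectors it can be solved by a semidefinite program in an $n\times n$ matrix variable [3]. Candès, Li and Soltanolkotabi [2] showed that one can instead run gradient descent in $\mathbb C^n$ from a spectral estimate. They named this method *Wirtinger flow*.

The difficulty in its analysis is that the objective is quartic in the sampling vectors. With $m\asymp n\log n$ samples, it does not concentrate uniformly around its mean. The proof in [2] therefore combines several probabilistic arguments, each fitted to a different term. We show that one is enough.

## 2 Algorithm: Wirtinger Flow

### 2.1 Gradient updates

The objective and its Wirtinger gradient are

$$f(z)=\frac1{2m}\sum_{r=1}^m\big(|a_r^*z|^2-y_r\big)^2,\qquad \nabla f(z)=\frac1m\sum_{r=1}^m\big(|a_r^*z|^2-y_r\big)a_ra_r^*z .$$

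The second formula may be taken as a definition. Given $z_0$ and a learning parameter $\mu>0$, the iterates are

$$z_{\tau+1}=z_\tau-\frac{\mu}{\|z_0\|^2}\nabla f(z_\tau).\tag{2.1}$$

### 2.2 Spectral initialization

The *spectral estimate* [2, 9] is $z_0=\lambda v$, where $v$ is a unit leading eigenvector of

$$Y=\frac1m\sum_{r=1}^m y_r\,a_ra_r^* .$$

Two choices of $\lambda\ge0$ appear in [2], and we allow either:

$$\lambda^2=\frac1m\sum_r y_r\qquad\text{or}\qquad \lambda^2=n\,\frac{\sum_r y_r}{\sum_r\|a_r\|^2}.$$

### 2.3 Wirtinger flow and weighted averages

All the information we need about the sample is carried by averages of the form

$$S(g,h)=\frac1m\sum_{r=1}^m w_r\,\big|\operatorname{Re}(g^*a_ra_r^*h)\big|,\qquad w_r\ge 0.\tag{2.2}$$

The weight $w_r=y_r$ gives $S(h,h)=h^*Yh$, which governs the initialization. The curvature of $f$ is a difference of two mean squares. The subtracted one is at most $h^*Yh$, and the other is bounded below using the weight $w_r=1$. Finally, the weight $w_r=\|a_r\|^2/n$ controls the size of the gradient.

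Whatever the weight, $S$ is a real seminorm in each argument. Its maximum over unit vectors thus bounds its own Lipschitz constant, so a net of constant mesh suffices to control it.

## 3 Main Results

### 3.1 Exact recovery via Wirtinger flow

**Definition 3.1.** In the *Gaussian model*, the $a_r$ are independent with law $\mathcal N(0,I/2)+i\mathcal N(0,I/2)$. Errors are measured by $\operatorname{dist}(z,x)=\min_\phi\|z-e^{i\phi}x\|$.

**Theorem 3.2.** *There is a numerical constant $c_0$ with the following property. Let $n\ge2$ and $m\ge c_0\,n\log n$, and fix a nonzero $x\in\mathbb C^n$. In the Gaussian model, both statements below hold on an event of probability at least $1-m^{-2}$.*

*(i) The spectral estimate satisfies $\operatorname{dist}(z_0,x)\le\frac18\|x\|$.*

*(ii) For every $z_0$ with $\operatorname{dist}(z_0,x)\le\frac18\|x\|$, every $0<\mu\le 1/(200n)$ and every $\tau\ge0$, the iterates (2.1) satisfy*

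$$\operatorname{dist}(z_\tau,x)\le\frac18\Big(1-\frac\mu4\Big)^{\tau/2}\|x\|.$$

This contains the main result of [2], Theorem 3.3 there, with the explicit step-size constant $c_1=1/200$. Both failure probabilities in that theorem exceed $8/n^2$, so they exceed ours, and the theorem is vacuous for $n=1$. If $x=0$, the spectral estimate is already exact. Section 4.6 covers real Gaussian vectors as well. We do not consider the separate result of [2] on coded diffraction patterns.

### 3.2 Comparison with other proofs

The proof in [2] has four probabilistic inputs:

- concentration of the $2n\times2n$ Hessian at $x$, proved block by block with the inequalities of Chebyshev, Hoeffding and Bernstein and a covering argument;
- a uniform lower bound for a quartic process, proved with an inequality of Bentkus, a net of mesh of order $n^{-2}$ for the direction, and another net for the radius;
- concentration of the sample covariance matrix;
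- a bound on $\max_r\|a_r\|$.

Lemma 4.2 below replaces all four, and its proof is of the same kind as the textbook proof of the third. From [2] we keep the reduction to a regularity condition, the idea of completing a square in the curvature, and the eigenvector comparison of Section 4.5.

The closest later work is that of Soltanolkotabi [10]. His Theorem 5.2 gives local convergence for real signals under convex constraints, with radius $1/8$ and factor $1-\mu/125$, and assumes that the starting point is given. As we recall it, his curvature estimate already passes from a mean square to the mean of $|g^*a_ra_r^*h|$, and we claim no novelty for that step. Lower bounds for such means go back to Candès, Strohmer and Voroninski [3, Lemma 3.2], and our identity (4.2) is equivalent to their Lemma 5.2. Truncation, Chernoff bounds and nets are standard tools; see [12].

Our contribution is to put a weight into this mean and to show that the resulting estimate proves the entire theorem. Two observations make this possible. Replacing the Hessian by $Y$ loses little enough to preserve the constants $1/8$ and $1/4$. Also, the gradient can be bounded by the curvature itself, so the sums $\sum_r|a_r^*h|^4$ that link the curvature and smoothness conditions of [2] never have to be estimated.

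Other analyses have different aims. Gao, Liu and Wang [5] extend the scheme of [2] to sub-Gaussian vectors. The survey [4] treats the real case through strong convexity and smoothness bounds on the Hessian. Leave-one-out arguments [7] allow larger steps, but they follow one trajectory and do not cover every start in a ball. The papers [1, 8, 11] study the global landscape. McRae's treatment [8] uses two separate inputs, a bound on $Y$ and a quartic lower isometry taken from [11].

Yonel and Yazici [13] also derive convergence from a single condition, namely that $Y$ concentrates for all signals simultaneously. In the Gaussian model this condition requires $m\gtrsim n^2$, because the signal $x=a_1/\|a_1\|$ has $x^*Yx\ge\|a_1\|^4/m$. It therefore does not give Theorem 3.2.

Lastly, the factor $\log n$ enters our proof only through the largest weight. Liu, Wang and Wu [6] show, in the real model, that the curvature inequality we use fails when $n\le m=o(n\log n)$.

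## 4 Proofs

### 4.1 Preliminaries

Multiplying $x$ by a positive number multiplies the spectral estimate by that number. The same is true of the iterates when $z_0$ is rescaled along with $x$. We may therefore assume $\|x\|=1$.

We write $\langle\cdot\rangle$ for the average over $r=1,\dots,m$ and drop the index inside it. For example, $Y=\langle y\,aa^*\rangle$.

### 4.2 Expectation and concentration

The two lemmas of this section are proved in Appendix A.

**Lemma 4.1.** *In the Gaussian model, for all $u,v\in\mathbb C^n$,*

$$\mathbb E\,|a^*u|^2|a^*v|^2=\|u\|^2\|v\|^2+|u^*v|^2.\tag{4.1}$$

*If $g,h$ are unit vectors and $g^*h$ is real, then*

$$\mathbb E\,\big|\operatorname{Re}(g^*aa^*h)\big|=\tfrac12\big(1+(g^*h)^2\big).\tag{4.2}$$

In the next lemma the weight may depend on the sampling vector.

**Lemma 4.2.** *Let $(a_r,w_r)$ be independent copies of a pair $(a,w)\in\mathbb C^n\times[0,\infty)$ such that*

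$$\mathbb E\,w^k\le k!\quad\text{and}\quad\mathbb E\,|a^*u|^{2k}\le k!\qquad\text{for all integers }k\ge1\text{ and unit vectors }u.$$

*For each $\delta\in(0,1]$ there is a constant $C(\delta)$ such that, if $n\ge2$ and $m\ge C(\delta)\,n\log n$, then with probability at least $1-m^{-3}$ the average (2.2) satisfies*

$$|S(g,h)-\mathbb E\,S(g,h)|\le\delta\,\|g\|\,\|h\|\qquad\text{for all }g,h\in\mathbb C^n.$$

For the rest of Section 4, set $\delta=1/400$.

**Corollary 4.3.** *Under the hypotheses of Theorem 3.2, the following hold with probability at least $1-m^{-2}$, for all $h$ and all $g$ with $g^*h$ real:*

$$\big|\langle|a^*h|^2\rangle-\|h\|^2\big|\le\delta\|h\|^2,\tag{4.3}$$

$$\big|h^*Yh-\|h\|^2-|x^*h|^2\big|\le\delta\|h\|^2,\tag{4.4}$$

$$\big\langle\|a\|^2|a^*h|^2\big\rangle\le(2+\delta)\,n\,\|h\|^2,\tag{4.5}$$

$$4\big\langle(\operatorname{Re}\,g^*aa^*h)^2\big\rangle\ge(1-4\delta)\|g\|^2\|h\|^2+2(g^*h)^2.\tag{4.6}$$

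**Proof.** For unit $u$, the variable $|a^*u|^2$ is standard exponential, so its $k$th moment is $k!$. Lemma 4.2 thus applies to the weights $1$ and $|a^*x|^2$. By convexity it also applies to $\|a\|^2/n$, which is an average of standard exponentials. The total failure probability is at most $3m^{-3}\le m^{-2}$.

Take $g=h$. By (4.1), the three means are $\|h\|^2$, $\|h\|^2+|x^*h|^2$ and $(1+1/n)\|h\|^2$; for the last, sum (4.1) over $u$ in an orthonormal basis. This gives (4.3)–(4.5).

In (4.6) we may take $g,h$ to be unit vectors. With $\xi=\operatorname{Re}(g^*aa^*h)$, the weight $1$ and (4.2) give

$$4\langle\xi^2\rangle\ge\big(2\langle|\xi|\rangle\big)^2\ge\big(1+(g^*h)^2-2\delta\big)^2\ge1+2(g^*h)^2-4\delta.\qquad\blacksquare$$

From now on we work on this event, and the argument is deterministic.

### 4.3 Convergence analysis

We use the regularity condition in the following form.

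**Lemma 4.4.** *Let $z=x+h$, where $x^*h$ is real and $\|h\|\le1/8$. Then $R=\operatorname{Re}\,h^*\nabla f(z)$ satisfies*

$$R\ge\tfrac15\|h\|^2\qquad\text{and}\qquad\|\nabla f(z)\|^2\le60\,nR.$$

**Proof of Theorem 3.2(ii).** Put $\eta=\mu/\|z_0\|^2$. Since $7/8\le\|z_0\|\le9/8$ and $\mu\le1/(200n)$, we have $\eta\ge\frac{64}{81}\mu$ and $60n\eta\le\frac25$.

Suppose that $\operatorname{dist}(z_\tau,x)\le1/8$. The update commutes with multiplication by a global phase, so we may assume $x^*z_\tau\ge0$. Then $h=z_\tau-x$ has norm $\operatorname{dist}(z_\tau,x)$, and $x^*h$ is real. Lemma 4.4 gives

$$\operatorname{dist}^2(z_{\tau+1},x)\le\|h\|^2-2\eta R+\eta^2\|\nabla f(z_\tau)\|^2\le\|h\|^2-\tfrac85\eta R\le\big(1-\tfrac8{25}\eta\big)\|h\|^2 .$$

Because $\frac8{25}\cdot\frac{64}{81}>\frac14$, the last factor is at most $1-\mu/4$. Induction on $\tau$ finishes the proof. $\blacksquare$

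### 4.4 Proof of the regularity condition

We prove Lemma 4.4. Put $g=h+\frac32x$ and

$$p=\operatorname{Re}(x^*aa^*h),\qquad\xi=\operatorname{Re}(g^*aa^*h)=|a^*h|^2+\tfrac32p .$$

The residual is $|a^*z|^2-y=\xi+p/2$, while $\operatorname{Re}(h^*aa^*z)=\xi-p/2$. Multiplying and averaging gives

$$R=\langle\xi^2\rangle-\tfrac14\langle p^2\rangle.\tag{4.7}$$

Moreover $p^2\le y\,|a^*h|^2$, so (4.4) gives

$$\langle p^2\rangle\le h^*Yh\le(1+\delta)\|h\|^2+(x^*h)^2.\tag{4.8}$$

*Local curvature.* We have $\|g\|\ge11/8$, and $g^*h=\|h\|^2+\frac32x^*h$ is real. Also,

$$(x^*h)^2=\tfrac49\big(g^*h-\|h\|^2\big)^2\le(g^*h)^2+\|h\|^4\le(g^*h)^2+\tfrac1{64}\|h\|^2.\tag{4.9}$$

Insert (4.6), (4.8) and (4.9) into (4.7), and discard the remaining term $(g^*h)^2\ge0$. This leaves

$$4R\ge\Big(\frac{99}{100}\cdot\frac{121}{64}-1-\frac1{400}-\frac1{64}\Big)\|h\|^2\ge0.85\,\|h\|^2,\tag{4.10}$$

which proves the first inequality.

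*Local smoothness.* By (4.8) and the first inequality, $\langle p^2\rangle\le(2+\delta)\|h\|^2\le18R$. Hence (4.7) gives

$$\big\langle(\xi+p/2)^2\big\rangle\le2\langle\xi^2\rangle+\tfrac12\langle p^2\rangle=2R+\langle p^2\rangle\le20R .$$

Now use the triangle inequality, Cauchy–Schwarz, (4.5) and $\|z\|\le9/8$:

$$\|\nabla f(z)\|^2\le\big\langle(\xi+p/2)^2\big\rangle\,\big\langle\|a\|^2|a^*z|^2\big\rangle\le20R\cdot3n.\qquad\blacksquare$$

### 4.5 Accuracy of the initialization

We prove Theorem 3.2(i). Since $v$ is a leading eigenvector, (4.4) gives

$$1+|x^*v|^2+\delta\ge v^*Yv\ge x^*Yx\ge2-\delta .$$

Thus $|x^*v|\ge|x^*v|^2\ge1-2\delta$, and $\operatorname{dist}^2(v,x)=2-2|x^*v|\le4\delta=1/100$.

Applying (4.3) to $x$ and to the coordinate vectors shows that $\langle y\rangle$ and $\langle\|a\|^2\rangle/n$ both lie in $[1-\delta,1+\delta]$. Either normalization therefore has $|\lambda-1|\le|\lambda^2-1|\le3\delta$, and

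$$\operatorname{dist}(\lambda v,x)\le\tfrac1{10}+\tfrac3{400}<\tfrac18.\qquad\blacksquare$$

### 4.6 The real-valued model

Theorem 3.2 also holds for $a_r\sim\mathcal N(0,I)$ and $x,z_0\in\mathbb R^n$. Three adjustments are needed.

1. The variables $|a^*u|^2$, for unit $u\in\mathbb C^n$, and $\|a\|^2/n$ are convex combinations of $\chi_1^2$ variables. Their $k$th moments are at most $(2k-1)!!\le2^kk!$. We therefore apply Lemma 4.2 to $(a/\sqrt2,\,w/2)$ with tolerance $\delta/4$.

2. For real $g,h$, the variable $\operatorname{Re}(g^*aa^*h)$ of the complex model is the average of two copies of its real counterpart. By the triangle inequality, (4.2) holds in the real model with "$\ge$". Hence (4.6) holds for real $g,h$.

3. For real vectors, the squared inner product in (4.1), (4.4) and (4.8) acquires a factor $2$. The bound (4.5) persists, since $1+2/n\le2$. The term $2(g^*h)^2$ in (4.6) absorbs the extra factor, and (4.10) holds with $2/64$ and $0.83$ in place of $1/64$ and $0.85$. We still have $\langle p^2\rangle\le(3+\delta)\|h\|^2\le18R$. In Section 4.5 we get the stronger bound $|x^*v|^2\ge1-\delta$.

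## Appendix A: Expectations and Deviations

### A.1 Proof of Lemma 4.1

Recall that $a^*u$ and $a^*u'$ are independent and centered when $u^*u'=0$. For (4.1), take $\|u\|=1$ and write $v=\alpha u+u'$ with $u^*u'=0$. The expectation is then $2|\alpha|^2+\|u'\|^2=\|v\|^2+|u^*v|^2$.

For (4.2), put $c=g^*h$ and write

$$\operatorname{Re}(g^*aa^*h)=U-V,\qquad U=\tfrac14|a^*(g+h)|^2,\quad V=\tfrac14|a^*(g-h)|^2 .$$

Since $c$ is real, $g+h$ and $g-h$ are orthogonal. So $U$ and $V$ are independent exponentials with means $(1\pm c)/2$, where mean zero stands for the zero variable. Their minimum is exponential with mean $(1-c^2)/4$. Therefore

$$\mathbb E|U-V|=\mathbb E(U+V)-2\,\mathbb E\min(U,V)=\tfrac12(1+c^2).\qquad\blacksquare$$

### A.2 Proof of Lemma 4.2

We may assume $m\ge3$. Put $\epsilon=\delta/12$ and $T=44\,\epsilon^{-1}\log m$, so that $T\ge44/\epsilon$.

*A fixed pair.* Fix unit vectors $g,h$, and let $X=|\operatorname{Re}(g^*aa^*h)|$ and $Z=\min(w,T)\,X$. Cauchy–Schwarz gives $\mathbb EX^k\le k!$, and Hölder's inequality then gives $\mathbb E\,w^jX^k\le(j+k)!$. In particular,

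$$\mathbb E\,wX\le2,\qquad0\le\mathbb E(wX-Z)\le\frac{\mathbb E\,w^2X}{T}\le\epsilon,\qquad\mathbb EZ^k\le T^{k-2}(k+2)!\quad(k\ge2).$$

Since $\sum_{k\ge2}(k+1)(k+2)2^{-k}=11$, expanding the exponential gives

$$\mathbb E\,e^{\pm Z/(2T)}\le1\pm\frac{\mathbb EZ}{2T}+\frac{11}{T^2}\le\exp\Big(\pm\frac{\mathbb EZ}{2T}+\frac{11}{T^2}\Big).$$

By independence and Markov's inequality,

$$\mathbb P\big(|\langle Z\rangle-\mathbb EZ|>\epsilon\big)\le2\exp\Big(\frac{11m}{T^2}-\frac{\epsilon m}{2T}\Big)\le2e^{-\epsilon m/(4T)}.$$

*A net.* By volume comparison, the unit sphere of $\mathbb C^n$ contains an $\epsilon$-net $\mathcal N$ of at most $(3/\epsilon)^{2n}$ points [12, Lemma 5.2]. The moment hypothesis gives $\mathbb Ee^{w/2}\le2$, so $\mathbb P(w>T)\le2e^{-T/2}$. If no weight exceeds $T$, then $S(g,h)=\langle Z\rangle$ for every pair $g,h$. Hence $|S-\mathbb ES|\le2\epsilon$ on $\mathcal N\times\mathcal N$, except with probability at most

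$$2me^{-T/2}+2\,(3/\epsilon)^{4n}\exp\Big(-\frac{\epsilon^2m}{176\log m}\Big).\tag{A.1}$$

Write $\kappa=m/n\ge C\log n$, where $C=C(\delta)$. Then $(n\log m)/m\le1/C+(\log\kappa)/\kappa$, which tends to zero as $C\to\infty$, uniformly in $n\ge2$. For large $C$, the quantity (A.1) is therefore at most

$$2m^{-21}+2\exp\Big(-\frac{\epsilon^2m}{352\log m}\Big)\le m^{-3}.$$

*All pairs.* Let $D<\infty$ be the supremum of $|S-\mathbb ES|$ over pairs of unit vectors. By homogeneity, for all $g,h$,

$$\mathbb ES(g,h)\le2\|g\|\|h\|\qquad\text{and}\qquad S(g,h)\le(2+D)\|g\|\|h\|.$$

Given unit vectors $g,h$, choose $g',h'\in\mathcal N$ within distance $\epsilon$ of them. The triangle inequality gives

$$|S(g,h)-S(g',h')|\le S(g-g',h)+S(g',h-h')\le2\epsilon(2+D).$$

In the same way, $\mathbb ES$ changes by at most $4\epsilon$. On the event of the previous step, it follows that

$$D\le2\epsilon+2\epsilon(2+D)+4\epsilon\le10\epsilon+D/6 .$$

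Thus $D\le12\epsilon=\delta$, and homogeneity completes the proof. $\blacksquare$
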